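# Reducing Head-Cycle-Free Metric Logic Programs on Finite Traces into Past-Present Programs with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental answer set solvers extend a trace one state at a time. They therefore need *past-present* programs, whose rules derive the current state from the current and earlier ones. Metric equilibrium logic allows much more: a rule may look far into the future, and positive recursion may run in both directions of time.

We show that, on finite traces with strictly increasing integer time stamps, this freedom can be removed cheaply from all normal and, more generally, all head-cycle-free metric programs. Such a program, of size $s$ and with arbitrary intervals whose finite endpoints are at most $n$, translates into a normal past-present program of size $O(s\log(sn)\log n)$ without positive recursion. The translation is independent of the trace length, adds no states, and preserves stable models up to auxiliary atoms. Size $\Omega(s\log(sn))$ is necessary in the worst case, and head cycles can force exponential size. If past operators are allowed in rule heads, every metric formula has a translation of size $O(s\log n)$ that is strongly equivalent modulo auxiliary atoms on these traces.

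## 1 Introduction

Planning problems rarely come with a known horizon. Answer Set Programming (ASP) handles this by multi-shot solving: the solver adds a state, tests the goal, and continues. This works when new states never alter the derivations of old ones, in line with Gabbay's (1987) view of a declarative past.

Timing requirements need not have this shape. In Metric Equilibrium Logic (MEL; Becker et al. 2024), a bakery may be described by rules such as

$$
\begin{gathered}
\square(\Diamond_{[0..600)}\mathit{bake}\to\mathit{heat}),\qquad
\square(\mathit{order}\wedge\blacksquare_{[0..300)}\mathit{heat}\to\mathit{bake}),\\
\square(\mathit{bake}\to\mathit{cool}\ \mathsf U_{[60..120)}\ \mathit{pack}).
\end{gathered}\tag{1}
$$

The first rule propagates information backwards in time and the second forwards. A stable model must exclude heating and baking that only justify each other. In general, such circular justifications can stretch over the whole trace.

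Cabalar et al. (2018) observe that not every temporal theory reduces to their incremental format, and they treat rules without future operators in the body or past operators in the head. The reductions to classical temporal logic by Aguado et al. (2011) and Cabalar et al. (2023) also assume that the past does not depend on the future. Becker et al. (2026) compile metric programs for a fixed trace length.

Our starting point is the translation of Diéguez, Hahn, Schaub and Stéphan (2026), which aims at incremental solving. It turns metric formulas into programs whose only metric operators are *previous* and its weak form. It requires intervals $[0..n]$ on binary metric operators, and its size is polynomial in the value of $n$, hence exponential in the length of $n$. Its rule heads contain *previous*, so later states still derive atoms of earlier ones. The authors leave open both arbitrary intervals and metric versions of the methods based on loop formulas.

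Two known techniques rule out circular justifications. Level mappings (Fages 1994; Ben-Eliyahu and Dechter 1994; Janhunen 2006) use numbers that grow with the trace length. Local orderings, used for two-way alternating automata by Geffert and Okhotin (2014) and for bounded treewidth by Hecher (2020), avoid this growth. However, they store an ordering of all atoms in a separator, and a separator may here contain $n$ states.

In this paper, we avoid both costs. On finite strict traces, every head-cycle-free metric program, such as (1), has the same stable models, up to auxiliary atoms, as a past-present program that is larger by a factor $O(\log(sn)\log n)$. This is optimal up to a factor $O(\log n)$. It also gives a reduction of the same size to classical metric temporal logic.

The proof has three ingredients.

1. We match states that delimit minimal intervals of a given duration. Along these *links*, every metric operator has a definition of constant size. We use here the block method for sliding maxima of van Herk (1992) and Gil and Werman (1993).
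2. We compress level mappings to $O(\log(sn))$ bits per atom and state. Levels are expressed relative to a list of reference values that changes very slowly along the trace.
3. We express links with $O(\log n)$ past operators. The obstacle is an unmatched end of a link, the insertion error familiar from Ouaknine and Worrell (2007). A counter excludes it.

The closest precedent for the last step is due to Madnani et al. (2014). They eliminate non-punctual past operators from classical dense-time formulas, either by adding states or at exponential cost.

Section 2 recalls MEL. Section 3 introduces a many-valued semantics and links. Section 4 presents the translations and lower bounds, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Metric Logic of Here-and-There

Intervals are sets of integers $I=[l..u)$ with $l\in\mathbb N$ and $u\in\mathbb N\cup\{\omega\}$. *Metric formulas* over an alphabet $\mathcal A$ are built from atoms and $\bot$ with $\wedge,\vee,\to$, the future operators $\circ_I,\mathsf U_I,\mathsf R_I$ (next, until, release), and the past operators $\bullet_I,\mathsf S_I,\mathsf T_I$ (previous, since, trigger). We omit the subscript $[0..\omega)$ and use the abbreviations

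$$
\begin{gathered}
\neg\varphi=\varphi\to\bot,\quad \top=\neg\bot,\quad \mathsf{ini}=\neg{\bullet}\top,\quad \mathsf{fin}=\neg{\circ}\top,\\
\Diamond_I\varphi=\top\,\mathsf U_I\,\varphi,\quad \square_I\varphi=\bot\,\mathsf R_I\,\varphi,\quad \blacklozenge_I\varphi=\top\,\mathsf S_I\,\varphi,\quad \blacksquare_I\varphi=\bot\,\mathsf T_I\,\varphi,
\end{gathered}
$$

as well as $\leftrightarrow$ and $\varphi\oplus\psi=(\varphi\wedge\neg\psi)\vee(\neg\varphi\wedge\psi)$.

The *size* $|\Gamma|$ of a finite theory is its number of occurrences of atoms and connectives. An operator with its subscript counts once. A *bound* for $\Gamma$ is an integer $n\ge2$ that no finite number in a subscript exceeds.

**Semantics.** A *timing* is a strictly increasing function $\tau:[0..\lambda)\to\mathbb N$ with $\tau(0)=0$ and $1\le\lambda<\omega$. Thus all traces in this paper are finite and strict. A *trace* is a set $T\subseteq[0..\lambda)\times\mathcal A$, and $T_k$ is its set of atoms at position $k$. An *HT-trace* is a pair $\langle H,T\rangle$ of traces with $H\subseteq T$.

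Given $\tau$, satisfaction by $\langle H,T\rangle$ at position $k$ is defined as usual for $\bot,\wedge,\vee$, and otherwise as follows.

- An atom $a$ holds if $a\in H_k$.
- $\varphi\to\psi$ holds if $\varphi$ fails or $\psi$ holds, in each of $\langle H,T\rangle$ and $\langle T,T\rangle$.
- $\circ_I\varphi$ holds if $k+1<\lambda$, $\tau(k+1)-\tau(k)\in I$, and $\varphi$ holds at $k+1$.
- $\varphi\,\mathsf U_I\,\psi$ holds if it has a *witness*: a position $j\ge k$ with $\tau(j)-\tau(k)\in I$ such that $\psi$ holds at $j$ and $\varphi$ holds throughout $[k..j)$.
- $\varphi\,\mathsf R_I\,\psi$ holds if, for all $j\ge k$ with $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in $[k..j)$.

The past operators are the mirror images of the future ones. An *HT-model* of a theory satisfies its formulas at position $0$. Truth *in $T$* means truth in $\langle T,T\rangle$, which is classical. Whatever holds in $\langle H,T\rangle$ holds in $T$ (*persistence*), and $\neg\varphi$ holds in $\langle H,T\rangle$ iff $\varphi$ fails in $T$ (Becker et al. 2024, Propositions 3 and 4).

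**Stable models.** A trace $T$ is a *stable model* of $\Gamma$ over $\tau$ if $\langle T,T\rangle$ is an HT-model of $\Gamma$ and no $\langle H,T\rangle$ with $H\subsetneq T$ is.

## 3 Many-valued Semantics

Diéguez et al. (2026) work with three truth values. We allow arbitrarily many, so that a value can also record how early an atom is derived.

A *chain* is a linear order with least element $0$ and greatest element $1\ne0$. A *valuation* assigns an element $v(k,a)$ of a chain to each position $k$ and atom $a$. Its *support* is the trace $\{(k,a)\mid v(k,a)>0\}$.

We extend $v$ to formulas. The value of $\bot$ is $0$. The value of $\varphi\to\psi$ is $1$ if $v(k,\varphi)\le v(k,\psi)$, and $v(k,\psi)$ otherwise. In all other clauses of Section 2, conjunction and universal quantification become minimum, while disjunction and existential quantification become maximum. We put $\min\emptyset=1$ and $\max\emptyset=0$.

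For the chain $\{0,1\}$, this is classical semantics. For $\{0,\frac12,1\}$, valuations correspond to HT-traces: $T$ is the support and $H$ is the set of pairs of value $1$. A formula then holds iff its value is $1$ (Diéguez et al. 2026, Proposition 2).

A *body* is a formula built from atoms, $\bot$ and arbitrary negations $\neg\psi$ by means of $\wedge$, $\vee$ and temporal operators. For fixed $T$, the truth of a body in $\langle H,T\rangle$ is monotone in $H$.

**Proposition 1.** *Let $v$ have support $T$. For $x>0$, let $H^x=\{(k,a)\mid v(k,a)\ge x\}$.*

1. *A formula $\varphi$ holds at $k$ in $T$ iff $v(k,\varphi)>0$.*
2. *A body $B$ holds at $k$ in $\langle H^x,T\rangle$ iff $v(k,B)\ge x$.*

**Links.** Let $c\ge1$. We write $\mathrm{nxt}_c(k)$ for the first $j$, and $\mathrm{prv}_c(j)$ for the last $k$, with $\tau(j)-\tau(k)\ge c$. Both are monotone partial functions.

**Definition 1.** A pair $(k,j)$ is a *$c$-link* if $j=\mathrm{nxt}_c(k)$ and $k=\mathrm{prv}_c(j)$. We call $k$ its *left end* and $j$ its *right end*.

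The $c$-links form an order-preserving matching between left and right ends, and the definition is invariant under time reversal. By strictness, $j-k\le c$.

If $j=\mathrm{nxt}_c(k)$ and $(k,j)$ is not a link, then $\mathrm{prv}_c(j)>k$, so $\mathrm{nxt}_c(k+1)=j$. This gives the following property.

> **(L)** $\mathrm{nxt}_c(k)$ is the right end of the first $c$-link whose left end is at least $k$. Likewise, $\mathrm{prv}_c(j)$ is the left end of the last $c$-link whose right end is at most $j$. Each is undefined if there is no such link.

**Definition 2.** *Local formulas* are built from atoms and $\bot$ with $\wedge,\vee,\to,\circ_I,\bullet_I$ and the following connectives.

- $\triangleright_c\varphi$ has at $k$ the value $v(j,\varphi)$ if there is a $c$-link $(k,j)$, and $0$ otherwise.
- $\triangleleft_c\varphi$ has at $j$ the value $v(k,\varphi)$ if there is a $c$-link $(k,j)$, and $0$ otherwise.
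- The *comparison* $\varphi\prec\psi$ has at $k$ the value $1$ if $v(k,\varphi)<v(k,\psi)$, and $0$ otherwise.

A *local theory* is a finite set of local formulas. A valuation is a *global model* of a set of formulas if they all have value $1$ at all positions.

Links allow a Tseitin-style translation whose size does not depend on the intervals.

**Lemma 1.** *Let $\Gamma$ be a set of metric formulas over $\mathcal A$ with $s$ distinct subformulas and bound $n$. There is a comparison-free local theory $D(\Gamma)$ of size $O(s)$ and bound $n$, with a fresh atom $\ell_\mu$ for each subformula $\mu$, such that the following holds for all timings and chains. Every valuation over $\mathcal A$ has exactly one extension to a global model of $D(\Gamma)$, and in it $v(k,\ell_\mu)=v(k,\mu)$ for all $k$ and $\mu$.*

Table 1 shows the main case.

**Table 1.** Definition of $z$ as $\Diamond_{[l..u)}x$, for $l<u<\omega$ and $L=u-l$. The last two rows define the atoms $y^c$ used in the sixth.

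| Atom | Equivalent to | Meaning |
|---|---|---|
| $\mathit{st}$ | $\mathsf{ini}\vee\triangleleft_L q$ | a block starts here |
| $q$ | $\mathit{st}\vee\bullet(q\wedge\neg\triangleright_L\top)$ | carries a start to the next link |
| $\mathit{par}$ | $\mathit{st}\oplus\bullet\mathit{par}$ | parity of the starts so far |
| $\mathit{pre}$ | $x\vee(\neg\mathit{st}\wedge\bullet\mathit{pre})$ | maximum of $x$ on the block up to here |
| $\mathit{suf}$ | $\circ(\neg\mathit{st}\wedge(x\vee\mathit{suf}))$ | maximum of $x$ on the rest of the block |
| $z$ | $\mathit{suf}^{\,l}\vee((\mathit{par}^{l}\oplus\mathit{par}^{u})\wedge\mathit{pre}^{u})$ | maximum of $x$ on the window |
| $y^0$ | $\bullet y$ | $y$ at the last state before now |
| $y^c$, $c\ge1$ | $\triangleright_c{\bullet}y\vee(\neg\triangleright_c\top\wedge\circ y^c)\vee(\mathsf{fin}\wedge y)$ | $y$ at the last state before now $+\,c$ |

## 4 Translation into Past-Present Programs

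**Definition 3.** A *metric program* is a finite set of rules $\square(B\to h)$, where $B$ is a body and the head $h$ has one of these forms:

- (H1) $a_1\vee\dots\vee a_m$, with $m\ge0$ distinct atoms;
- (H2) $\circ_Ia$, $\bullet_Ia$, $\square_Ia$ or $\blacksquare_Ia$, with an atom $a$;
- (H3) $a\,\mathsf U_I\,b$ or $a\,\mathsf S_I\,b$, where $b$ is an atom and $a$ is another atom or $\top$.

Its *dependency graph* has an edge from $p$ to $q$ if, in some rule, $p$ occurs in the body outside all negations and $q$ occurs in the head.

The program is *head-cycle-free* if no two atoms of an (H1) head belong to the same strongly connected component, and the atom $b$ of an (H3) head never lies on a cycle. It is *normal* if each head is $\bot$, an atom, or of form (H2).

Normal programs are head-cycle-free, whatever their bodies and recursion. Initial and final rules are obtained by putting $\mathsf{ini}$ or $\mathsf{fin}$ in the body.

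**Definition 4.** A *past literal* is a formula $a$, $\bullet_Ia$ or $\blacklozenge_Ia$ with an atom $a$, or the negation of such a formula. A *past program* is a finite set of

- rules $\square(B\to h)$, where $B$ is a conjunction and $h$ a disjunction of past literals, and
- final constraints $\square(\mathsf{fin}\wedge a\to\bot)$.

It is *past-present* if all heads are disjunctions of atoms.

When a trace is extended, only the final constraints of a past-present program have to be withdrawn. We say that $Q$ *represents* $P$ if, over every timing, the stable models of $P$ are exactly the restrictions of the stable models of $Q$ to the atoms of $P$.

**Theorem 1 (Past-present reduction).** *On finite strict traces, every head-cycle-free metric program of size $s$ and bound $n$ is represented by a normal past-present program of size $O(s\log(sn)\log n)$ with an acyclic dependency graph. This program can be computed in time polynomial in $s$ and $\log n$.*

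The proof also gives a substitute for loop formulas that needs no restriction on the direction of recursion.

**Corollary 1.** *Under the same assumptions, there is a metric formula of size $O(s\log(sn)\log n)$ whose classical models, restricted to the atoms of the program, are exactly its stable models.*

Two of the three ingredients apply to all formulas and give the next result.

**Theorem 2 (Past reduction).** *For every metric formula $\varphi$ over $\mathcal A$ of size $s$ and bound $n$, there is a past program $Q$ of size $O(s\log n)$ with the following properties on finite strict traces.*

1. *Restriction to $\mathcal A$ is a bijection from the HT-models of $Q$ to those of $\varphi$.*
2. *For every theory $\Delta$ over $\mathcal A$, it is a bijection from the stable models of $Q\cup\Delta$ to those of $\{\varphi\}\cup\Delta$.*

Both theorems use the literals $\blacklozenge_Ia$, which Diéguez et al. (2026) do not allow. Without them, the size cannot be sublinear in $n$. Indeed, on three states, $\Diamond_{[0..n)}\mathsf{fin}$ distinguishes any two durations of the first step in $[1..n-2]$, given a suitable second step. Literals $\bullet_Ia$ distinguish two durations only if an endpoint separates them.

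We now present the steps of the translation.

**From stability to order.** For an atom $p$, let $\sigma(p)$ be the disjunction, over all rules, of the entries for $p$ in Table 2. It says that some applicable rule cannot do without $p$. The auxiliary two-valued atom $e_b$ is true at $k$ iff $b$ belongs to an odd number of the sets $T_0,\dots,T_k$. Each $\sigma(p)$ is a body, and together they have $O(s)$ distinct subformulas.

**Table 2.** Contribution of $\square(B\to h)$ to $\sigma(p)$, where $I=[l..u)$. Past heads are treated by mirroring the displayed operators.

| $h$ | $p$ | Entry |
|---|---|---|
| $a_1\vee\dots\vee a_m$ | each $a_i$ | $B\wedge\neg\bigvee_{j\ge2}(a_j\wedge(a_1\vee\dots\vee a_{j-1}))$ |
| $\circ_Ia$ | $a$ | $\bullet_IB$ |
| $\square_Ia$ | $a$ | $\blacklozenge_IB$ |
| $a\,\mathsf U_I\,b$ | $b$ | $(\neg\neg{\bullet}a)\ \mathsf S_I\ \big(B\wedge\neg\big((a\,\mathsf U_I\,(b\wedge e_b))\wedge(a\,\mathsf U_I\,(b\wedge\neg e_b))\big)\big)$ |
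| $a\,\mathsf U_I\,b$ | $a$, if $a\ne\top$ | $(\neg b)\ \mathsf S\ ((\neg b\wedge B)\vee\blacklozenge_{[0..l)}B)$ |

The next proposition adapts the level mapping theorem of Ben-Eliyahu and Dechter (1994). A larger value means an earlier derivation.

**Proposition 2.** *A classical model $T$ of a head-cycle-free metric program is stable iff it is the support of a valuation $v$, in some chain, with $v(k,p)<v(k,\sigma(p))$ for all $(k,p)\in T$.*

**From order to bits.** The number of values needed in Proposition 2 grows with the trace length. The central lemma removes this dependence.

**Lemma 2.** *For every local theory $E$ of size $t$ and bound $n$, there is a comparison-free local theory $E'$ of size $O(t\log(tn))$ and bound $n$ with the following property. Over every timing, the supports of the global models of $E$, in arbitrary chains, are exactly the restrictions of the two-valued global models of $E'$ to the atoms of $E$.*

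To prove it, we cut the trace into pages of $n$ states. The values on every $(tn)$-th page serve as reference values. Any other value is described by the index of a reference value in a list, and by an offset. The reference pages are so far apart that one deletion and one insertion per page keep the list up to date. A link crosses at most one page boundary, so its two ends can compare their indices although the list is never stored.

**From links to past operators.**

**Lemma 3.** *For every comparison-free local theory $E$ of size $t$ and bound $n$, there is a set $E^-$ of size $O(t\log n)$ that consists of*

- *formulas whose only temporal operators are $\bullet_I$ and $\blacklozenge_I$, and*
- *formulas $\mathsf{fin}\wedge a\to\bot$,*

*such that, for all timings and chains, restriction is a bijection from the global models of $E^-$ to those of $E$.*

**Proof of Theorem 1 and Corollary 1.** Let $\Gamma$ consist of the implications $B\to h$ of the program $P$ and the formulas $\sigma(p)$. Let $E$ consist of $D(\Gamma)$ and the formulas

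$$e_b\leftrightarrow(\neg\neg b\oplus\bullet e_b),\qquad \neg\neg\ell_{B\to h},\qquad \neg p\vee(p\prec\ell_{\sigma(p)}),$$

for all atoms $e_b$, all rules, and all atoms $p$ of $P$. Then $E$ has size $O(s)$. By Lemma 1 and Propositions 1 and 2, the supports of its global models, restricted to the atoms of $P$, are the stable models of $P$.

Apply Lemma 2, and then Lemma 3 with the chain $\{0,1\}$. The resulting set $G$ has size $O(s\log(sn)\log n)$, and its two-valued global models restrict to exactly the stable models of $P$. The formula $\square\bigwedge G$ proves the corollary.

The program $Q$ contains the final constraints of $G$ and the following rules, each under $\square$.

- For each atom $a$ of $G$, it has $\neg\bar a\to a$ and $\neg a\to\bar a$, with a fresh atom $\bar a$.
- Each compound subformula of the other formulas of $G$ gets a fresh label $y$, defined from the labels $x,x'$ of its arguments. Atoms are their own labels, and the label of $\bot$ has no rule. The rules with head $y$ have body $x\wedge x'$ for a conjunction, bodies $x$ and $x'$ for a disjunction, bodies $\neg x$ and $x'$ for an implication, and body $\bullet_Ix$ or $\blacklozenge_Ix$ for a temporal operator.
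- For the label $y$ of each of these formulas of $G$, it has $\neg y\to\bot$.

The dependency graph is acyclic, so over each timing the stable models are the supported models (Fages 1994). These consist of a two-valued global model of $G$, the complementary atoms $\bar a$, and the correct values of the labels. All constructions are explicit and take polynomial time. ∎

**Proof of Theorem 2.** Apply Lemma 3 to $D(\{\varphi\})\cup\{\mathsf{ini}\to\ell_\varphi\}$ with the three-element chain. Keep the final constraints, and name all subformulas of the other formulas by fresh atoms. This leaves facts and equivalences between an atom and a single connective applied to atoms.

In here-and-there logic, $y\leftrightarrow(x\to x')$ is equivalent to the four rules

$$y\wedge x\to x',\qquad \neg x\to y,\qquad x'\to y,\qquad x\vee\neg x'\vee y$$

(Diéguez et al. 2026, Table 5). The other equivalences split directly into rules. Prefixing $\square$ gives $Q$. Every step extends models uniquely, which proves the first claim.

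Let $\langle H',T'\rangle$ be the extension of an HT-model $\langle H,T\rangle$ of $\varphi$. By persistence, $\langle T',T'\rangle$ is the extension of $\langle T,T\rangle$. Hence $T'$ depends only on $T$, and by uniqueness $H'=T'$ iff $H=T$. Since $\Delta$ mentions no fresh atom, the second claim follows. ∎

The last theorem shows that Theorem 1 is optimal for bounded $n$ and within a factor $O(\log n)$ of optimal in general. It also shows that head-cycle-freeness cannot be dropped, as one would expect from the EXPSPACE-hardness of temporal equilibrium logic on infinite traces (Bozzelli and Pearce 2015). The representing programs may be disjunctive and may use any intervals.

**Theorem 3 (Lower bounds).** *Let $m,n\ge2$. On finite strict traces, the following hold.*

1. *There is a normal metric program of size $O(m)$, using only the intervals $[0..n)$ and $[0..\omega)$, such that every past-present program representing it has size $\Omega(m\log(mn))$.*
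2. *There is a metric program with head cycles, of size $O(m)$ and using only $[0..\omega)$, such that every past-present program representing it has size at least $2^m$.*

## 5 Conclusion

On finite strict traces, head-cycle-free metric programs can be brought into the past-present format with polylogarithmic overhead, for arbitrary intervals and for recursion in both directions of time. Information about the future is guessed and checked later, and the number of bits guessed per state does not depend on the horizon.

Several questions remain. A factor $\log n$ separates Theorem 1 from Theorem 3. A stable model may have several extensions under Theorem 1, so enumeration requires projection, and we do not know whether a bijective translation of polynomial size exists. Infinite and non-strict traces are not covered. Finally, our bounds concern the temporal program before it is instantiated over a trace, and we have not evaluated solver performance.

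## Appendix A: Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** The map that fixes $0$ and sends all other values to $1$ commutes with minimum, maximum and implication. This gives the first claim by induction.

The map that sends values below $x$ to $0$ and all others to $1$ commutes with minimum and maximum. By the first claim, $\neg\psi$ has value $1$ if $\psi$ fails in $T$, and value $0$ otherwise. The second claim follows by induction on bodies. ∎

**Proof of Lemma 1.** It suffices to define each connective, applied to atoms $x,y$, by equivalences of constant total size. Each system below determines its fresh atoms by forward or backward induction on positions, so it has exactly one solution.

Atoms, Boolean connectives, $\circ_I$ and $\bullet_I$ are already local. Operators with an empty interval are constants. The formula $x\,\mathsf U\,y$ is defined by $z\leftrightarrow y\vee(x\wedge\circ z)$.

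*The atoms $y^c$.* Let $\mathrm{end}_c(k)$ be the last position with time less than $\tau(k)+c$, where $\mathrm{end}_0(k)=k-1$. We claim that $v(k,y^c)=v(\mathrm{end}_c(k),y)$, reading values at position $-1$ as $0$. This is clear for $c=0$. For $c\ge1$, there are three cases:

- if $(k,j)$ is a $c$-link, then $\mathrm{end}_c(k)=j-1$;
- if $k<\lambda-1$ is not a left end, then $\mathrm{end}_c(k)=\mathrm{end}_c(k+1)$ by (L);
- if $k=\lambda-1$, then $\mathrm{end}_c(k)=k$.

They correspond to the three disjuncts in Table 1.

*Eventually.* Let $u<\omega$. The atoms $\mathit{st}$, $q$ and $\mathit{par}$ are two-valued. Call the positions where $\mathit{st}$ holds *starts*. The atom $q$ holds at $k$ iff there is a start $i\le k$ such that $[i..k)$ contains no left end of an $L$-link. By (L), the starts are therefore $0,\mathrm{nxt}_L(0),\mathrm{nxt}_L(\mathrm{nxt}_L(0)),\dots$

The starts divide the trace into blocks. Distinct starts are at least $L$ time units apart, and each position is less than $L$ time units after the start of its block. The atoms $\mathit{par}$, $\mathit{pre}$ and $\mathit{suf}$ have the meanings listed in Table 1.

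The value of $\Diamond_{[l..u)}x$ at $k$ is the maximum of $x$ on the window $(i..j]$, where $i=\mathrm{end}_l(k)$ and $j=\mathrm{end}_u(k)$. Times in the window differ by less than $L$. So the window contains at most one start, and it contains one iff $\mathit{par}$ differs at $i$ and $j$.

If $i\ge0$, the block of $i$ starts before time $\tau(k)+l$, so all its positions have times less than $\tau(k)+u$. Thus the part of this block after $i$ lies in the window. For $i=-1$, take this part to be empty. If the window contains no start, it equals this part. Otherwise, it consists of this part and the block of $j$ up to $j$. Hence $z$ has the required value.

For $u=\omega$, use $\mathit{suf}\leftrightarrow\circ(x\vee\mathit{suf})$. Add $z\leftrightarrow\mathit{suf}^{\,l}$ if $l\ge1$, and $z\leftrightarrow x\vee\mathit{suf}$ if $l=0$.

*Duals.* Reversing the order of the chain turns $\Diamond_I$ into $\square_I$ and $\mathsf U$ into $\mathsf R$. The definitions of $\Diamond_I$ and $\mathsf U$ use only $\wedge,\vee,\top$, unary modalities $M$, and negations of two-valued formulas. In their right-hand sides, exchange $\wedge$ with $\vee$, replace $\top$ by $\bot$, and replace each $M$ by its weak form $\theta\mapsto\neg M\top\vee M\theta$. Evaluating the result amounts to evaluating the original in the reversed chain. This defines $\square_I$ and $\mathsf R$.

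*Binary metric operators.* We use a variant of Proposition 11 of Becker et al. (2024):

$$x\,\mathsf U_{[l..u)}\,y\ \equiv\ \Diamond_{[l..u)}y\ \wedge\ (x\,\mathsf U\,y)\ \wedge\ \square_{[0..l)}(x\wedge\circ(x\,\mathsf U\,y)).$$

By Proposition 1(2), it suffices to check this classically. A witness for the left side at $k$ makes all three conjuncts true. Conversely, let $j_0=\mathrm{end}_l(k)+1$ be the first position of the window. The last two conjuncts give $x$ on $[k..j_0)$ and $x\,\mathsf U\,y$ at $j_0$. The first $y$-position from $j_0$ on lies in the window by the first conjunct, so it is a witness.

The dual identity handles $\mathsf R_I$. Past operators are handled by time reversal, which exchanges $\triangleright_c$ and $\triangleleft_c$. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 2.** Call $(j,p)\in T$ *critical* for a head $h$ at $k$ if $h$ holds at $k$ in $T$ but not in $T\setminus\{(j,p)\}$. Note that a head holds in $\langle H,T\rangle$ iff it holds in $H$. We first show the following for $H\subseteq T$ and $(j,p)\in T$.

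> (∗) $\sigma(p)$ holds at $j$ in $\langle H,T\rangle$ iff there are a rule $\square(B\to h)$ and a position $k$ such that $B$ holds at $k$ in $\langle H,T\rangle$ and $(j,p)$ is critical for $h$ at $k$.

If $B$ holds at $k$ in $\langle H,T\rangle$, then $h$ holds at $k$ in $T$, since $T$ is a model. With this, (∗) is immediate for the first three rows of Table 2. Let $h=a\,\mathsf U_I\,b$.

The pair $(j,b)$ is critical iff $j$ is the only witness. The witnesses are consecutive among the $b$-positions, so there are two of them iff there are two with different values of $e_b$. The fourth row thus says that $j$ is the only witness for some $k$ at which $B$ holds.

The pair $(j,a)$ is critical iff $j\ge k$ and $j$ precedes the first witness. For $j\ge k$, this means that every $b$-position $i\in[k..j]$ has $\tau(i)-\tau(k)<l$. The two disjuncts of the fifth row cover the case where there is no such position and the case where the last one satisfies this inequality. This proves (∗).

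*Sufficiency.* Let $v$ be as stated, and suppose that $\langle H,T\rangle$ is an HT-model with $H\subsetneq T$. Choose $(j,p)\in T\setminus H$ of maximal value, and put $x=v(j,\sigma(p))$. Since $x>v(j,p)$, we have $H^x\subseteq H$. (The atoms $e_b$ occur only under negation and play no role here.)

By Proposition 1 and monotonicity, $\sigma(p)$ holds at $j$ in $\langle H,T\rangle$. By (∗), some rule has a true body at a position where its head fails in $T\setminus\{(j,p)\}$. The head then also fails in $H$, a contradiction.

*Necessity.* Let $T$ be stable. Put $L_0=\emptyset$, and let $L_{i+1}$ consist of the pairs $(j,p)\in T$ such that $\sigma(p)$ holds at $j$ in $\langle L_i,T\rangle$. This sequence increases to a limit $L$.

If $L=T$, give the pairs in $L_i\setminus L_{i-1}$ the value $1/(i+1)$ in the chain $[0,1]$. Then $L_{i-1}=H^{1/i}$, so $\sigma(p)$ has value at least $1/i$ at each such pair. This is the required valuation.

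Suppose that $L\ne T$. Among the strongly connected components containing an atom that occurs in $T\setminus L$, choose a component $K$ that is reachable from no other one. If $K$ contains a cycle, let $U$ consist of all pairs in $T\setminus L$ whose atom is in $K$. Otherwise, let $U$ consist of one such pair.

Put $H=T\setminus U$. As $T$ is stable, there are a rule and a position $k$ where $B$ holds in $\langle H,T\rangle$, while $h$ holds in $T$ and fails in $H$. Some $(j,p)\in U$ is critical for $h$ at $k$. This is trivial if $|U|=1$. If $K$ contains a cycle, it follows by cases.

- An (H1) head has at most one atom in $K$.
- An (H2) head that holds in $T$ is a conjunction of pairs.
- For an (H3) head, $b\notin K$. So $U$ contains a pair $(j,a)$ needed by the nearest witness, and hence by every witness.

The atoms occurring in $B$ outside negations are predecessors of $p$. Those outside $K$ do not occur in $T\setminus L$. They can belong to $K$ only if $K$ contains a cycle, and then $H$ and $L$ agree on $K$. Thus $B$ holds at $k$ in $\langle L,T\rangle$. By (∗), $(j,p)\in L$, contradicting $(j,p)\in U$. ∎

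**Proof of Lemma 2.** Let $S$ consist of the subformulas of $E$ together with $\bot$ and $\top$. Increasing $t$ by at most two, assume $|S|\le t$. Call a map $x$ from $[0..\lambda)\times S$ to a linear order a *solution* if it meets the following two conditions.

(i) At each position $k$:

- $x(k,\bot)<x(k,\top)$, and all values at $k$ lie between these two, which play the roles of $0$ and $1$;
- the members of $E$ have value $x(k,\top)$;
- formulas with main connective $\wedge,\vee,\to$ or $\prec$ have the value prescribed by their arguments;
- a formula $M\theta$ with a modality $M$ has value $x(k,\bot)$ if $M\top$ is false at $k$.

(ii) The following equalities hold, for all displayed formulas in $S$:

- $x(k,\bot)=x(k+1,\bot)$ and $x(k,\top)=x(k+1,\top)$;
- $x(k,\triangleright_c\theta)=x(j,\theta)$ and $x(k,\theta)=x(j,\triangleleft_c\theta)$, for each $c$-link $(k,j)$;
- $x(k,\circ_I\theta)=x(k+1,\theta)$ and $x(k,\theta)=x(k+1,\bullet_I\theta)$, whenever $\tau(k+1)-\tau(k)\in I$.

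By induction on formulas, solutions are the same as global models of $E$. The support consists of the pairs $(k,a)$ with $x(k,a)>x(k,\bot)$.

Let *page* $p$ consist of the positions in $[pn..(p+1)n)$. Each equality in (ii) connects positions on the same page or on adjacent pages. Put $m=tn$, so that at most $m$ values occur on a page, and put $N=4m+1$.

A *certificate* consists of the following data.

- Each page $p\ge1$ has two numbers $d_p,i_p\in[0..N)$. They determine the increasing bijection $\pi_p:[0..N)\setminus\{d_p\}\to[0..N)\setminus\{i_p\}$.
- Each pair $(k,\theta)$ has a *code* $(r,o)\in[0..N)\times[0..m(m+1)]$.

We require that the codes satisfy (i) in the lexicographic order. For each equality in (ii), with code $(r,o)$ at the earlier position and $(r',o')$ at the later one, we require $o'=o$ and

- $r'=r$, if both positions are on the same page;
- $r\ne d_p$ and $r'=\pi_p(r)$, if they are on pages $p-1$ and $p$.

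We show that certificates and solutions have the same supports.

*From a certificate to a solution.* Choose strictly increasing maps $f_p:[0..N)\to\mathbb Q$ with $f_p(\pi_p(r))=f_{p-1}(r)$ for all $r\ne d_p$. This is possible by induction on $p$: only $f_p(i_p)$ is left to choose, and $\mathbb Q$ is dense and has no endpoints.

Replace each code $(r,o)$ on page $p$ by $(f_p(r),o)$ in the lexicographic order on $\mathbb Q\times\mathbb N$. This preserves all comparisons at a single position and makes all equalities in (ii) true.

*From a solution to a certificate.* Let $V_i$ be the set of values on page $im$, taken to be empty if that page does not exist. Let *region* $i$ consist of pages $im,\dots,(i+1)m$. Consecutive regions share one page, and any two adjacent pages lie in a common region.

We define a set $F_p$ of reference values for each $p$. Put

$$F_{im}=V_{i-1}\cup V_i\cup V_{i+1}.$$

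To pass from $F_{im}$ to $F_{(i+1)m}$, we must delete at most $m$ elements, all in $V_{i-1}$, and insert at most $m$ elements, all in $V_{i+2}$. Do this in $m$ steps, each with at most one deletion and one insertion. This defines the intermediate sets $F_p$. Throughout region $i$, we have $F_p\supseteq V_i\cup V_{i+1}$ and $|F_p|\le4m$.

The *rank* of an element of $F_p$ is the number of smaller elements, so it is at most $N-2$. Let $d_p$ be the rank in $F_{p-1}$ of the deleted element, and let $i_p$ be the rank in $F_p$ of the inserted element. Use $N-1$ if there is no such element. For every element of $F_{p-1}\cap F_p$, the map $\pi_p$ then sends its old rank to its new rank.

Let $y$ be a value occurring in region $i$. Its *anchor* is the largest $y_0\in V_i\cup V_{i+1}$ with $y_0\le y$. It exists because $V_i$ contains the value of $\bot$. Its *offset* is the number of distinct values $y'$ in region $i$ with $y_0<y'\le y$, which is at most $m(m+1)$. On page $p$ of region $i$, we encode $y$ by the rank of its anchor in $F_p$ and its offset.

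A value on a shared page is its own anchor and has offset $0$ in both regions, so the codes are well defined. Within a region, the map from values to pairs of anchor and offset is strictly increasing. Hence the codes satisfy (i) and have the same support as $x$.

The two sides of an equality in (ii) lie in a common region. They therefore have the same anchor and the same offset. This anchor belongs to the reference sets of both pages, so its ranks are related as required.

*Encoding.* Besides the atoms of $E$, the theory $E'$ has at each position atoms for

- the bits of the codes,
- the bits of $d_p$ and $i_p$, and
- the position modulo $n$ and the parity of its page.

It states that the counter and the parity evolve correctly, that $d_p$ and $i_p$ are constant on each page, and that each atom $a$ of $E$ is true iff its code exceeds that of $\bot$. Condition (i) takes $O(t)$ comparisons of codes.

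Each of the $O(t)$ kinds of equality in (ii) is checked at its later position, under the guard $\triangleleft_c\top$ or $\bullet_I\top$. The code and page parity at the earlier position are read bit by bit through $\triangleleft_c$ or $\bullet_I$. To compute $\pi_p(r)$, subtract $1$ if $r>d_p$, and then add $1$ if the result is at least $i_p$.

Each of these $O(t)$ tests is a Boolean circuit with $O(\log m)$ gates. Naming the gates by fresh atoms gives size $O(t\log(tn))$. ∎

**Proof of Lemma 3.** After naming subformulas, we may assume that modalities occur only in equivalences $y\leftrightarrow Mx$ with atoms $x$ and $y$.

*Reading at $\mathrm{prv}_c$.* Let $C$ be the least power of two with $C\ge c$. With $d$ ranging over the powers of two below $C$, define

$$
\begin{aligned}
\mathrm{Rd}_c\,x={}&\blacklozenge_{[c..c+1)}x\\
&\vee\bigvee_{d}\Big(\neg\blacklozenge_{[c..c+d)}\top\wedge\blacklozenge_{[c+d..c+2d)}(x\wedge\circ_{[d..\omega)}\top)\Big)\\
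&\vee\Big(\neg\blacklozenge_{[c..c+C)}\top\wedge\blacklozenge_{[0..c)}\bullet_{[C..\omega)}x\Big).
\end{aligned}
$$

This formula has size $O(\log n)$. We claim that its value at $j$ is $v(\mathrm{prv}_c(j),x)$, and $0$ if $\mathrm{prv}_c(j)$ is undefined.

In the undefined case, $\tau(j)<c$. No position is then at distance at least $c$ before $j$, and no step up to $j$ lasts $C$ time units. So all disjuncts are $0$.

Otherwise, let $k=\mathrm{prv}_c(j)$ and $\delta=\tau(j)-\tau(k)-c$. Since $\tau(j)-\tau(k+1)<c$, the step from $k$ to $k+1$ lasts more than $\delta$. There are three cases.

- If $\delta=0$, the first disjunct reads $x$ at $k$.
- If $d\le\delta<2d$ for some $d$ in the range, then $k$ is the last position at a distance in $[c+d..c+2d)$. Any earlier position at such a distance is followed by a step shorter than $d$. So the disjunct for $d$ reads $x$ at $k$ only.
- If $\delta\ge C$, then $k+1$ is the only position of $[k+1..j]$ entered by a step of duration at least $C$. So the last disjunct reads $x$ at $k$ only.

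In each case, every other disjunct has a false guard or an empty window. This proves the claim.

*Marking the ends of links.* For each $c$ in use, introduce atoms $\mathit{left}$, $\mathit{right}$, $\mathit{odd}$ and the $\lceil\log_2(c+1)\rceil$ bits of a counter $\mathit{cnt}$. Make each of these atoms $a$ two-valued by adding $a\vee\neg a$. Then add

$$
\blacklozenge_{[c..\omega)}\top\to\mathrm{Rd}_c\,\mathit{left},\qquad
\mathit{odd}\leftrightarrow(\mathit{left}\oplus\bullet\mathit{odd}),\qquad
\mathit{right}\leftrightarrow(\mathrm{Rd}_c\,\mathit{odd}\oplus\bullet\,\mathrm{Rd}_c\,\mathit{odd}).
$$

Also add a circuit of size $O(\log n)$ for the integer equation

$$\mathit{cnt}+\mathit{right}=\bullet\mathit{cnt}+\mathit{left},$$

where $\bullet$ is applied bitwise. Final constraints require $\mathit{cnt}=0$ at the last position.

The first formula makes $\mathit{left}$ true at all left ends. By (L), $\mathrm{prv}_c$ changes only at right ends, so $\mathit{right}$ can be true only there. The counter forces $\mathit{left}$ and $\mathit{right}$ to be true equally often. There are as many left ends as right ends, so the two atoms mark exactly these ends.

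Conversely, the correct marks satisfy all the conditions. At each right end, $\mathrm{prv}_c$ moves to the next left end, so $\mathrm{Rd}_c\,\mathit{odd}$ flips. The counter at $i$ is the number of links $(k,j)$ with $k\le i<j$. This is at most $c$, and it is $0$ at the last position. Thus the new atoms have exactly one admissible valuation.

*Replacing the modalities.* Replace $y\leftrightarrow\triangleleft_cx$ by $y\leftrightarrow(\mathit{right}\wedge\mathrm{Rd}_c\,x)$. Replace $y\leftrightarrow\triangleright_cx$ by

$$y\to\mathit{left},\qquad\mathit{right}\to(\mathrm{Rd}_c\,y\leftrightarrow x).$$

These formulas say that $y$ is $0$ outside the left ends and that $v(k,y)=v(j,x)$ for each $c$-link $(k,j)$.

Finally, name the subformulas $\circ_{[d..\omega)}\top$. As in Diéguez et al. (2026), replace each $y\leftrightarrow\circ_Ix$ by

$$\bullet y\leftrightarrow(\bullet_I\top\wedge x),\qquad\mathsf{fin}\wedge y\to\bot.$$

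All replacements preserve global models, and the total size is $O(t\log n)$. ∎

**Proof of Theorem 3.** We use fooling sets. Let $Q$ be past-present, and fix a timing and a cut position $\kappa\in[1..\lambda)$. The *message* of a trace records, for every formula $\bullet_Ia$ or $\blacklozenge_Ia$ in $Q$ and every $j\ge\kappa$, whether an occurrence of $a$ before $\kappa$ makes this formula true at $j$.

> (∗∗) If two stable models $T,T'$ of $Q$ have the same message, then the trace that follows $T$ before $\kappa$ and $T'$ from $\kappa$ on is stable.

To see this, observe that a classical model $T$ is unstable iff, for some $k$, the rules hold at $k$ in some $\langle H,T\rangle$ where $H$ differs from $T$ exactly at $k$. Given a smaller HT-model, take its first position of difference. Conversely, such an $H$ satisfies the rules at all other positions, because bodies persist and heads there are evaluated as in $T$.

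Stability is therefore a conjunction of one condition per position $k$. This condition depends only on $T_k$ and on which formulas $\bullet_Ia$, $\blacklozenge_Ia$ are made true at $k$ by earlier positions. In the spliced trace, these data agree with those of $T$ for $k<\kappa$ and with those of $T'$ for $k\ge\kappa$. This proves (∗∗).

Call a timing *sparse* if every step lasts longer than all finite endpoints in $Q$. Each formula then contributes at most one bit, so there are at most $2^{|Q|}$ messages.

Below we omit the outer $\square$ of rules. A *free* atom $p$ comes with the rule $\neg\neg p\to p$.

*The bound $\Omega(m\log m)$.* This part parallels the lower bounds of Geffert and Okhotin (2014) and Hecher (2020). Two free atoms select, at each position, one of three permutations of $[1..m]$: the identity, $(1\,2)$, or $(1\,2\cdots m)$. Let $\mathit{sel}_\gamma$ be a doubly negated formula saying that $\gamma$ is selected. With $y_0=\top$, take for all $i$ and $\gamma$ the rules

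$$
\begin{gathered}
\mathit{sel}_\gamma\wedge\bullet x_i\to x_{\gamma(i)},\qquad
\circ(\mathit{sel}_\gamma\wedge y_{\gamma(i)})\to y_i,\\
\mathsf{ini}\wedge y_{i-1}\to x_i,\qquad
\mathsf{fin}\wedge y_{i-1}\wedge x_i\to y_i,\qquad
\mathsf{ini}\wedge\neg y_m\to\bot.
\end{gathered}
$$

Let $\beta$ be the composition of the permutations selected at positions $1,\dots,\lambda-1$. Then $x_i$ at the first state yields $x_{\beta(i)}$ at the last, and $y_{\beta(i)}$ at the last state yields $y_i$ at the first.

If $\beta$ is the identity, all $y_i$ are derived in turn. Otherwise, let $i$ be the least point that $\beta$ moves, so that $\beta(i)>i$. The derivation then stops with $y_1,\dots,y_{i-1}$ at both ends, and the constraint is violated. So a selection extends to a stable model iff $\beta$ is the identity.

Fix a sparse timing that is long enough. For each permutation $\alpha$, take a stable model of $Q$ whose selections compose to $\alpha$ before the cut and to $\alpha^{-1}$ from the cut on. By (∗∗), their messages are distinct. Hence $|Q|\ge\log_2m!$.

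*The bound $\Omega(m\log n)$, for $n\ge4$.* Take free atoms $r,p_1,\dots,p_m$, put $J=[0..n)$, and take the rules

$$
\begin{gathered}
\neg r\wedge(\mathsf{ini}\vee\bullet\square_J(\neg r\vee\mathit{ok}))\to\mathit{go},\qquad
\mathsf{fin}\wedge\neg\mathit{ok}\to\bot,\\
r\wedge\bigwedge_{b=1}^m\Big(\big(p_b\wedge\blacklozenge_J(\mathit{go}\wedge p_b)\big)\vee\big(\neg p_b\wedge\blacklozenge_J(\mathit{go}\wedge\neg p_b)\big)\Big)\to\mathit{ok}.
\end{gathered}
$$

Let $G=\lfloor\log_4n\rfloor$ and $N=2^G$. For $g\in\{1,2,4,\dots,2^{G-1}\}$ and $\delta\in[0..g)$, consider the timing with $N$ *left* states at times $gi$ and $N$ *right* states at times $n+\delta+g(j-1)$, where $i,j\in[0..N)$. Since $gN<n$, all left states precede all right states. Put the cut between them, and make $r$ true exactly at the right states.

The distance from left state $i$ to right state $j$ is less than $n$ iff $j\le i$. So $\mathit{go}$ is derived at left state $i+1$ exactly when $\mathit{ok}$ has been derived at right states $0,\dots,i$. While $\mathit{go}$ holds just at left states $0,\dots,i$, the atom $\mathit{ok}$ cannot be derived beyond right state $i$. It is derived at right state $i$ iff this state agrees with left state $i$ on $p_1,\dots,p_m$.

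By induction, a stable model exists iff both halves carry the same word over these atoms. By (∗∗), $Q$ has at least $2^{mN}$ messages for each pair $(g,\delta)$.

We now bound the contribution of a formula $\blacklozenge_Ia$. Let $\rho$ be the number of elements of $I$ congruent to $n+\delta$ modulo $g$, possibly infinite. The differences $j-i$ for which $n+\delta+g(j-i-1)\in I$ form an interval of $\rho$ integers. The set of right states recorded in the message is thus a union of translates of this interval, intersected with $[0..N)$.

Put $\rho'=\min(\rho,N)$. If $\rho'>0$, cut $[0..N)$ into at most $2N/\rho'$ pieces of length at most $\rho'$. Each translate meets each piece in a prefix or a suffix, so each piece admits at most $(\rho'+1)^2$ patterns. The binary logarithm of the number of patterns is therefore at most $4N\,f(\rho')$, where

$$f(0)=0,\qquad f(z)=\frac{\log_2(z+1)}{z}\quad(z\ge1).$$

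The function $f$ decreases for $z\ge1$, and $f(1)=1$. We average $f(\rho')$ over $\delta$ and sum over $g$. Let $w$ be the number of elements of $I$.

- If $g>w$, then $\rho\in\{0,1\}$ has average $w/g$. These terms sum to at most $2$.
- If $g\le w<\omega$, then $\rho\ge2^e$ for $e=\lfloor\log_2(w/g)\rfloor$, so $f(\rho')\le f(2^e)+f(N)$. Different $g$ give different $e$.
- If $w$ is infinite, then $f(\rho')=f(N)$.

We have $\sum_{e\ge0}f(2^e)\le\sum_{e\ge0}(e+1)2^{-e}=4$ and $G\,f(N)\le G(G+1)2^{-G}\le2$. So the total is at most $8$, and $\blacklozenge_Ia$ contributes at most $32N$ bits over all $g$. A formula $\bullet_Ia$ contributes at most one bit for each $g$, hence at most $G\le N$ in total. Therefore

$$G\,mN\le32N\,|Q|,\qquad\text{that is,}\qquad|Q|\ge\frac{m\lfloor\log_4n\rfloor}{32}.$$

Choosing whichever of the two programs gives the larger bound proves part 1.

*Head cycles.* We use saturation (Eiter and Gottlob 1995). Take free atoms $p_1,\dots,p_m$. For all $i$, and all $z$ among $\mathit{sat}$ and the atoms $u_i,u_i'$, take the rules

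$$
\begin{gathered}
\top\to u_i\vee u_i',\qquad \bullet z\vee\circ z\vee\mathit{sat}\to z,\qquad\neg\mathit{sat}\to\bot,\\
\bigwedge_{b=1}^m\big((u_b\wedge\neg\neg p_b)\vee(u_b'\wedge\neg p_b)\big)\to\mathit{sat}.
\end{gathered}
$$

In a classical model, all atoms $z$ are true everywhere. A smaller HT-model must keep the free atoms, keep each $z$ constant over time, make $\mathit{sat}$ false, and retain $u_i$ or $u_i'$ for each $i$. It exists iff some subset of $\{p_1,\dots,p_m\}$ is not the set of true free atoms of any state. So a classical model is stable iff every subset occurs.

Fix a sparse timing with $2^m$ states on each side of the cut. For every nonempty proper subfamily $X$ of the $2^m$ subsets, take a stable model of $Q$ that lists $X$ before the cut and its complement from the cut on.

If the models for $X$ and $X'$ have the same message, then both splices are stable by (∗∗). This gives $X\supseteq X'$ and $X'\supseteq X$. Hence $2^{|Q|}\ge2^{2^m}-2$, and $|Q|\ge2^m$ because $m\ge2$. ∎
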